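# Covariate-calibrated multiple testing: false discovery rate control without a null distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent hypothesis weighting (IHW) rests on two properties of a null p-value: it is uniform, and it is independent of its covariate. We ask whether the second property can replace the first. We let the common null distribution be completely unknown, assume that no hypothesis is known to be null, and require the alternatives to have a monotone likelihood ratio. We give two procedures that learn the null distribution from the covariates and control the false discovery rate (FDR) in finite samples, whatever learner they are supplied with. We then determine in closed form how many discoveries any valid procedure can make in the conditional two-groups model, and attain this bound using only the covariates and the ranks of the p-values. Nothing is lost asymptotically if a single, unspecified covariate value is free of signal. If the covariate acts only on the prior odds of the alternative, the threshold for reliable discovery at level $\alpha$ is that these odds vary by a factor of $1/\alpha$.

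## 1. Introduction

### 1.1. Motivation

Ignatiadis and Huber [10] study independent pairs $(P_i,X_i)$ of p-values and covariates, with $P_i\perp X_i$ under the null hypothesis. In their work the covariate supplies power, while validity comes from the calibration of the p-values. In large screens, however, calibration often fails [6]. The usual remedies are a parametric model for the null distribution, or a list of negative controls.

The condition $P_i\perp X_i$ suggests a third remedy. It implies that any association between p-values and covariates is caused by alternatives, and this stays true however the p-values are distorted. So we ask: **can the covariate take the place of the null distribution?** Suppose we are given only the covariates and the order of the p-values. Can we control the FDR, and how much can we discover?

Without covariates, a ranking tells us nothing about whether any hypothesis is false. With covariates, we obtain three answers.

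1. A ranking can be converted into valid p-values, on which the Benjamini-Hochberg (BH) procedure [3] controls the FDR. They are nearly as small as those obtained from the best candidate set of negative controls, chosen in hindsight.
2. Hypothesis splitting can learn controls and weights together, with finite sample FDR control.
3. Ignorance of the null distribution multiplies the attainable local false discovery rate by an explicit factor. No valid procedure avoids this factor, and our second procedure, with a suitable learner, loses nothing more asymptotically.

### 1.2. Outline

Section 2 states the assumptions. Section 3 introduces the population quantities and gives examples. The procedures are described in Section 4 and their guarantees in Section 5. Section 6 discusses related work, and Section 7 contains the proofs.

## 2. Multiple testing with an unknown null distribution

We test $m$ hypotheses, of which those in $\mathscr H_0$ are null. A procedure makes $R$ rejections, $V$ of them false, and $\mathrm{FDR}=\mathbb E[V/(R\vee1)]$. We keep calling the statistics $P_i\in[0,1]$ p-values, although they need not be calibrated.

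**Assumption 1** (Distributional setting). *The pairs $(P_i,X_i)$ are mutually independent. There is an unknown continuous distribution $F_0$ such that, given $X_i$, the variable $P_i$ has a nonincreasing density $\ell_i$ with respect to $F_0$. For $i\in\mathscr H_0$, $\ell_i\equiv1$.*

For alternatives, $\ell_i$ may depend on $i$ and $X_i$ in any way. When $F_0$ is uniform, the monotonicity is the concavity condition discussed in [10, Section 4.4.2]. The assumption survives any strictly increasing distortion applied to all p-values. For example, it covers one-sided tests in a location model whose errors have an unknown positive log-concave density. Ties have probability zero.

We call a procedure *valid* if $\mathrm{FDR}\le\alpha$ whenever Assumption 1 holds.

If a set $S$ of hypotheses were known to be null, we could use the conformal p-values [2, 8, 16]

$$\frac{1+\#\{j\in S:P_j\le P_i\}}{1+|S|}.\tag{1}$$

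We are given no such set, and every covariate stratum may contain alternatives.

## 3. Conditional two-groups model

### 3.1. What the covariate identifies

To study power, we take i.i.d. triples from the model of [10], with the uniform distribution replaced by $F_0$:

$$\begin{aligned}&X_i\sim\mathbb P^X,\qquad H_i\mid X_i\sim\mathrm{Bernoulli}(1-\pi_0(X_i)),\\&P_i\mid(H_i=0,X_i)\sim F_0,\qquad P_i\mid(H_i=1,X_i)\sim F_{\mathrm{alt}|X_i}.\end{aligned}\tag{2}$$

Each $F_{\mathrm{alt}|x}$ has a nonincreasing density with respect to $F_0$, so Assumption 1 holds conditionally on $(H_i)_i$. Let $U_i=F_0(P_i)$ be the unobserved calibrated p-value. Given $X_i=x$, it has distribution function $F(u\mid x)$ and nonincreasing density $f(u\mid x)$.

**Assumption 2** (Regularity, used only for power). *The covariate space $\mathcal X$ is a compact metric space, and $\mathbb P^X$ has full support. The functions $f$ and $\partial_uf$ are continuous on $(0,1)\times\mathcal X$, and $f(1\mid x):=\lim_{u\uparrow1}f(u\mid x)>0$ for all $x$.*

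At each $u$, we look for the covariate value whose density is flattest. Define

$$\sigma(u\mid x)=-\partial_u\log f(u\mid x),\qquad\sigma_*(u)=\min_{x\in\mathcal X}\sigma(u\mid x),\qquad\Lambda(u)=\exp\int_u^1\sigma_*(s)\,ds,$$

and

$$\mathrm{fdr}^*(u\mid x)=\Lambda(u)\,\frac{f(1\mid x)}{f(u\mid x)}=\exp\Big(-\int_u^1\big[\sigma(s\mid x)-\sigma_*(s)\big]\,ds\Big).\tag{3}$$

This function takes values in $(0,1]$ and is nondecreasing in $u$. It depends only on likelihood ratios between covariate values, which are unaffected by a distortion of the p-values.

For $\rho\in(0,1)$, let $\mathrm{Fdr}^*(\rho)$ be the average over $(0,\rho)$ of the quantile function of $\mathrm{fdr}^*(U_i\mid X_i)$. Theorems 3 and 4 show that $\mathrm{Fdr}^*(\rho)$ is the infimum of the levels at which a valid procedure can reject a fraction $\rho$ of the hypotheses with probability tending to one.

If the alternative densities vanish at $u=1$, then $f(1\mid x)/f(u\mid x)$ is the true local false discovery rate. Thus $\Lambda(u)\ge1$ is the price of not knowing $F_0$. We have $\Lambda\equiv1$ exactly when, for every $u$, some $x$ satisfies $\partial_uf(u\mid x)=0$. It suffices that $\pi_0(x)=1$ at one point. In that case $\mathrm{Fdr}^*$ is the trade-off curve of the Bayesian oracle of [10, Section 4.1], which knows the entire model.

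### 3.2. Covariates that change the prior odds

Let $f(u\mid x)\propto1+\omega(x)f_1(u)$. Here the prior odds $\omega=(1-\pi_0)/\pi_0$ are continuous and not identically zero, and the density $f_1$ decreases smoothly from $\infty$ to $0$. The slope $\sigma(u\mid x)$ increases with $\omega(x)$, so

$$\mathrm{fdr}^*(u\mid x)=\frac{1+\omega_{\min}f_1(u)}{1+\omega(x)f_1(u)},\qquad\operatorname{ess\,inf}\mathrm{fdr}^*=\frac{\omega_{\min}}{\omega_{\max}}.$$

If $\omega_{\max}/\omega_{\min}>1/\alpha$, Theorem 4 gives a positive fraction of discoveries with probability tending to one. If $\omega_{\max}/\omega_{\min}<1/\alpha$, Theorem 3 bounds the probability of making any discovery by $\alpha\,\omega_{\max}/\omega_{\min}<1$. This bound holds for every $m$, however strong the signals are.

### 3.3. Sample size

Take one-sided z-tests with constant $\pi_0\in(0,1)$ and two sample sizes, which give alternative means $0<\Delta_1<\Delta_2$. On the scale $z=\Phi^{-1}(1-u)$, the slope of $\log f$ in stratum $x$ is $\Delta_x\,\mathbb P[H_i=1\mid z,x]$.

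As $z\to\infty$, the slopes tend to $\Delta_1$ and $\Delta_2$, so $\mathrm{fdr}^*\to0$ in the second stratum. Unequal sample sizes alone therefore allow discoveries at every level.

As $z\to-\infty$, the second stratum has the smaller slope. Hence the large studies are the better controls for large p-values, and the small studies for small p-values. This is why the procedure of Section 4.2 can change its controls along the p-value axis.

## 4. Data-driven calibration

### 4.1. Recalibration without splitting

We uncover the ranking from the largest p-value downwards. Let $J_k$ index the $k$-th largest p-value, and let $A_k=\{1,\dots,m\}\setminus\{J_1,\dots,J_k\}$.

> **Algorithm 1: Sequential recalibration**
>
> Set $M_0=1$. For $k=1,\dots,m$:
>
> 1. Using only the covariates and $J_1,\dots,J_{k-1}$, choose numbers $\beta_k(j)\ge0$, $j\in A_{k-1}$, with sum at most one.
> 2. Set $\widehat P_{J_k}=1/M_{k-1}$ and $M_k=M_{k-1}\,(1+\beta_k(J_k))$.
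>
> Apply the BH procedure to $\widehat P_1,\dots,\widehat P_m$.

The vector $\beta_k$ is our current guess of where the nulls are. If it is always uniform on $S\cap A_{k-1}$, the product telescopes and we recover (1).

To learn the guess, take a family $\mathcal S$ of candidate control sets determined by the covariates. Choose an integer $d\le\min_{S\in\mathcal S}|S|$ and a number $\eta\in[1,d]$. Let $\beta_k^S$ be uniform on $S\cap A_{k-1}$ if that set has more than $d$ elements, and zero otherwise. Put

$$M_k^S=\frac{1+|S|}{1+(d\vee|S\cap A_k|)},\qquad\beta_k=\frac{\sum_{S\in\mathcal S}(M^S_{k-1})^\eta\,\beta_k^S}{\sum_{S\in\mathcal S}(M^S_{k-1})^\eta}.\tag{4}$$

### 4.2. Chains of controls

Algorithm 1 respects the order of the p-values. To reach (3), we also need weights and adaptation to $\pi_0(\cdot)$. A *design* for a set $I$ of hypotheses consists of:

- cut points $t_1<\dots<t_{L-1}$, which define bins $B_1=[0,t_1]$, $B_2=(t_1,t_2]$, …, $B_L=(t_{L-1},1]$;
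- pairwise disjoint subsets $T,S_1,\dots,S_{L-1}$ of $I$, where $T$ holds the targets and the $S_c$ hold the controls;
- weights $w_i\ge0$ for $i\in T$.

The set $S_c$ links bin $c$ to bin $c+1$. Let $N_c^-$ and $N_c^+$ count its p-values in $B_c$ and in $B_{c+1}$. With the convention $1/0=\infty$, put

$$\hat\theta_c=\frac{1+N_c^-}{N_c^+},\qquad\hat q_a=\prod_{c=a}^{L-1}\hat\theta_c.$$

By the monotone likelihood ratio, $\hat\theta_c$ estimates an upper bound on $F_0(B_c)/F_0(B_{c+1})$, whichever controls are chosen. We accordingly estimate $F_0(t)/F_0(B_L)$ by

$$\widehat O(t)=\begin{cases}\hat q_1\,\dfrac{1+\#\{j\in S_1:P_j\le t\}}{1+N_1^-},&t\in B_1,\\[2mm]\hat q_1+\dots+\hat q_a,&t\in B_a,\ 1<a<L.\end{cases}\tag{5}$$

The simplest case, $L=2$, uses one cut point and one set of controls.

### 4.3. Hypothesis splitting

> **Algorithm 2: IHWcal (IHW with calibration)**
>
> 1. Without looking at the p-values, split the hypotheses into a pilot set $I_0$, which may be empty, and folds $I_1,\dots,I_K$. Put $\gamma_l=|I_l|/(m-|I_0|)$. Choose $\tau$ from the pilot data.
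> 2. For each $l\ge1$, learn a design for $I_l$ that has $\tau$ among its cut points. The learner may use all covariates, the pilot p-values, and the censored values $P_j\mathbf 1_{\{P_j>\tau\}}$ of the other folds.
> 3. For each target $i$ of fold $l$, use that fold's design to compute (with $0/0=0$)
> $$W_i=\frac{\gamma_l\,w_i}{\max_{j\in T}w_j+\sum_{j\in T}w_j\mathbf 1_{\{P_j\in B_L\}}}.$$
> Set $Q_i=\widehat O(P_i)/W_i$ for targets with $P_i\le\tau$, and $Q_i=\infty$ for all other hypotheses.
> 4. Let $R=\max\{k\ge0:\#\{i:Q_i\le\alpha k\}\ge k\}$. Reject the $R$ hypotheses with $Q_i\le\alpha R$.

## 5. Main results

### 5.1. Finite sample results

**Theorem 1.** *(a) Under Assumption 1, Algorithm 1 satisfies $\mathbb P[\widehat P_i\le t]\le t$ for all $i\in\mathscr H_0$ and $t\in[0,1]$. Its FDR is at most $\alpha|\mathscr H_0|/m$.*

*(b) With the choice (4), for every data set and every $i$,*

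$$\widehat P_i\le e^{\varepsilon}\min_{S\in\mathcal S}\frac{1+(d\vee\#\{j\in S:P_j\le P_i\})}{1+|S|},\qquad\varepsilon=\frac{\log|\mathcal S|}{\eta}+\frac{\eta\log(m+1)}{d}.$$

For a real covariate, let $\mathcal S$ consist of all covariate intervals containing at least $d=\lceil\log^4m\rceil$ hypotheses, and take $\eta=\sqrt d$. Then $\varepsilon=O(1/\log m)$. If one of these intervals is a set of negative controls, we need not know which. The floor $d$ matters only for p-values with fewer than $d$ controls below them, so the bound is also informative when the fraction of signals vanishes.

**Theorem 2.** *Under Assumption 1, IHWcal controls the FDR at level $\alpha$, for every $m$, every $K\ge1$ and every learner. If step 4 instead rejects the hypotheses with $Q_i\le\alpha$, the family-wise error rate is at most $\alpha$.*

### 5.2. Optimal power

**Theorem 3.** *Let the data follow model (2) with Assumption 2. Every valid procedure, whether or not it is based on ranks, satisfies*

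$$\mathbb P[R\ge1]\le\frac{\alpha}{\operatorname{ess\,inf}\mathrm{fdr}^*}\quad\text{for all }m,\qquad\limsup_{m\to\infty}\mathbb P[R\ge\rho m]\le\frac{\alpha}{\mathrm{Fdr}^*(\rho)}\quad\text{for all }\rho\in(0,1).$$

**Theorem 4.** *There is an instance of IHWcal, specified by $\mathcal X$, $m$ and $\alpha$ alone, that uses only the covariates and the ranks of the p-values and has the following property. In every model (2) satisfying Assumption 2,*

$$\mathbb P[R\ge\rho m]\to1\quad\text{for all }\rho\in(0,1)\text{ with }\mathrm{Fdr}^*(\rho)<\alpha.$$

Theorem 4 is asymptotic, and its learner performs an exhaustive search. We claim neither a rate nor computational efficiency for it. By Theorem 2, any faster learner can be substituted without affecting validity.

## 6. Connection to previous and related approaches

### 6.1. Connection to IHW, SABHA and AdaPT

Hypothesis splitting is due to [10, 11], and censoring to [14]. The denominator of $W_i$ is the weighted null proportion estimate of [18], also used in [11]. Learning from gradually uncovered data follows AdaPT [13]. These methods need null p-values that are super-uniform or mirror-conservative. We drop that requirement, and in exchange need a common null distribution and monotone alternatives. Miscalibration that varies with the covariate is therefore not covered.

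### 6.2. Connection to negative controls and conformal p-values

FDR control from a given null sample is established in [2, 8, 16], and with learned scores in [15]. Contaminated reference data are studied in [1]. The closest finite sample result is that of Gao and Zhao [8, Section 4], who allow a prespecified control set to contain mistakes. Their proof, like our proof of Theorem 1(a), descends from the martingale argument of [20]. Here the controls are learned from the data under test, may change along the p-value axis, and can be combined with learned weights.

Theorem 1(b) uses the potential argument for exponential weights [5]. In the proof of Theorem 2, the case $s=1$ is a known type of conformal rank argument (see [15], and [7] for monotone densities), and inequality (7) is a form of the dependency control argument of [4]. For $L=2$ and constant weights, our estimate of the number of false discoveries is a version of the ABCD method of particle physics [12].

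### 6.3. Connection to empirical nulls and mixture identification

Efron [6] fits a parametric null distribution. Roquain and Verzelen [19] consider Gaussian nulls with unknown parameters, arbitrary alternatives and no covariates. They show that the oracle BH procedure cannot be mimicked once the number of alternatives is much larger than $m/\log m$. Theorem 3 combines their device of indistinguishable mixtures with the local fdr argument of [21].

Henry, Kitamura and Salanié [9] study identification when a covariate changes only the mixture weights, as in Section 3.2. Formula (3) also lets the covariate change the alternative distribution.

Zhao and Nguyen [22] detect signals shared by two studies without knowing either null distribution. Their null hypothesis differs from ours, their FDR control is asymptotic, and their rejection regions are rectangles.

## 7. Main proofs

### 7.1. Theorem 1: sequential recalibration controls the FDR

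*Proof.* (a) Condition on the covariates and let $\mathcal F_k=\sigma(J_1,\dots,J_k)$. For $j\in A_{k-1}$, write $p_j=\mathbb P[J_k=j\mid\mathcal F_{k-1}]$.

Let $i\in A_{k-1}$ be null and $j\ne i$. On $\{J_k=j\}$, exchanging the values of $P_i$ and $P_j$ leaves $J_1,\dots,J_{k-1}$ unchanged and makes $J_k=i$. The exchange preserves $F_0^{\otimes m}$. It does not decrease the joint density, because $\ell_i\equiv1$ and $P_j$ becomes smaller. Hence $p_j\le p_i$, and

$$\mathbb E\big[\mathbf 1_{\{i\in A_k\}}(1+\beta_k(J_k))\mid\mathcal F_{k-1}\big]=1-p_i+\sum_{j\ne i}\beta_k(j)p_j\le1.$$

So $\mathbf 1_{\{i\in A_k\}}M_k$ is a nonnegative supermartingale starting at one. Its maximum is $1/\widehat P_i$, and the maximal inequality gives $\mathbb P[\widehat P_i\le t]\le t$.

The $r$-th smallest recalibrated p-value is $1/M_{m-r}$. Thus BH rejects $A_{k^*}$, where $k^*$ is the first $k$ with $(m-k)M_k\ge m/\alpha$, and $k^*=m$ if there is none. This is a stopping time, so

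$$\mathrm{FDR}\le\frac\alpha m\sum_{i\in\mathscr H_0}\mathbb E\big[\mathbf 1_{\{i\in A_{k^*}\}}M_{k^*}\big]\le\frac{\alpha|\mathscr H_0|}m.$$

(b) We have $M_0^S=1$ and $M_k^S=M_{k-1}^S(1+\beta_k^S(J_k))$, with $\beta^S_k\le1/d$. Put $\zeta=\eta(1+\eta/d)$. For $0\le y\le1/d$,

$$(1+y)^\eta\le e^{\eta y}\le1+\eta y+(\eta y)^2\le1+\zeta y.$$

Hence $\Psi_k=\sum_S(M_k^S)^\eta$ satisfies $\Psi_k/\Psi_{k-1}\le1+\zeta\beta_k(J_k)\le(1+\beta_k(J_k))^\zeta$. It follows that $(M_k^S)^\eta\le|\mathcal S|\,M_k^\zeta$. Since $\eta/\zeta\ge1-\eta/d$ and $1\le M_k^S\le m+1$, we obtain $\log M_k\ge\log M_k^S-\varepsilon$. Finally, for $i=J_{k+1}$ we have $\widehat P_i=1/M_k$ and $|S\cap A_k|=\#\{j\in S:P_j\le P_i\}$. □

### 7.2. Theorem 2: IHWcal controls the FDR

The idea is to move a null target upwards through the bins by exchanging it with one control at each link. The following lemma describes one such move.

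**Lemma 1.** *Let $(P_j)_{j\in S}$ be independent, with nonincreasing densities with respect to a continuous distribution $G$. Let the interval $B$ lie to the left of the interval $B'$. Write $\xi$ for the set of these p-values in $B$, and $N^+$ for their number in $B'$. For every measurable $h\ge0$ that vanishes when its last argument is zero,*

$$\mathbb E\int_Bh(y,\xi,N^+)\,dG(y)\le G(B')\,\mathbb E\Big[\frac1{N^++1}\sum_{y\in\xi}h\big(y,\xi\setminus\{y\},N^++1\big)\Big].$$

*In particular, $G(B)\,\mathbb E[N^+/(1+|\xi|)]\le G(B')$.*

*Proof.* On the left, insert $1=\sum_j\mathbf 1_{\{P_j\in B'\}}/N^+$, which holds when $N^+\ge1$. On the right, split the sum according to the index $j$ with $P_j=y$.

Fix $j$ and condition on the other p-values. Let $\xi_j$ and $N_j$ be computed from those alone, and put $h_j(y)=h(y,\xi_j,N_j+1)/(N_j+1)$. If $\ell_j$ is the density of $P_j$, the $j$-th terms of the two sides are

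$$\mathbb P[P_j\in B']\int_Bh_j\,dG\qquad\text{and}\qquad G(B')\int_Bh_j\,\ell_j\,dG.$$

The first is at most the second, since $\mathbb P[P_j\in B']\le G(B')\ell_j(y)$ for all $y\in B$. For the last claim, take $h=N^+/(1+|\xi|)$. □

*Proof of Theorem 2.* Fix a fold $l$. Throughout, condition on the covariates, the split, any randomness of the learners, and all p-values outside $I_l$. This fixes the design of fold $l$ and the index $s$ with $\tau=t_s$. We may assume $F_0(\tau)>0$, since otherwise nothing is rejected. Let $G$ be $F_0$ conditioned on $[0,\tau]$.

Fix a null target $i\in T$ with $w_i>0$, and put $\varphi=\mathbf 1_{\{i\text{ rejected}\}}/(R\vee1)$. Let $\mathcal C$ be generated by the censored p-values of fold $l$, together with its p-values outside $\{i\}\cup S_1\cup\dots\cup S_{(s-1)\vee1}$. We first prove

$$\mathbb E[\varphi\mid\mathcal C]\le\mathbf 1_{\{P_i\le\tau\}}\,\frac{\alpha W_i\,G(B_s)}{\hat q_s}.\tag{6}$$

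Conditioning on $\mathcal C$ fixes $\hat q_s$ and all $W_j$. It also fixes the designs of the other folds, and hence all $Q_j$ with $j\notin I_l$. We may assume $P_i\le\tau$ and $\hat q_s<\infty$, as otherwise $\varphi=0$. The p-values that remain random are independent, with nonincreasing densities with respect to $G$, and $P_i\sim G$.

*Step 1: a deterministic bound.* Consider a finite sequence of data sets compatible with $\mathcal C$, which we call scenarios, with masses $\psi_1,\psi_2,\ldots>0$. Suppose that:

- (i) along the sequence, $P_i$ and the function $\widehat O$ are nondecreasing;
- (ii) in scenario $k$, $\widehat O(P_i)\ge\psi_1+\dots+\psi_k$.

Write $\varphi_k$ and $R_k$ for the values of $\varphi$ and $R$ in scenario $k$. Since $\widehat O(t)$ is nondecreasing in $t$, (i) makes every $Q_j$ nondecreasing along the sequence. Hence $R_k$ is nonincreasing. If $k^*$ is the last scenario in which $i$ is rejected, then (ii) and the rejection rule give

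$$\sum_k\psi_k\varphi_k\le\frac{\psi_1+\dots+\psi_{k^*}}{R_{k^*}}\le\alpha W_i.\tag{7}$$

If there is no such scenario, the sum is zero.

*Step 2: the case $s=1$.* Here $n=N_1^-$ is fixed by $\mathcal C$. Condition further on the unordered set of the $n+1$ p-values of $\{i\}\cup S_1$ in $B_1$. The outcome then depends only on the rank $k$ of $P_i$ in this set.

Exchanging $P_i$ with the next larger value does not decrease the joint density. So the probabilities $p_k$ of the ranks are nondecreasing, and $p_1+\dots+p_k\le k/(n+1)$.

Take the ranks with $p_k>0$ as scenarios, with $\psi_k=\hat q_1p_k$. Raising the rank of $P_i$ lowers a control, which gives (i). Since $\widehat O(P_i)=\hat q_1k/(n+1)$, (ii) holds. Now (7) yields (6), because $G(B_1)=1$.

*Step 3: the case $s\ge2$.* Let $\xi=\{y_1<\dots<y_n\}$ be the p-values of $S_1$ in $B_1$. Then $\varphi$ is a function of the independent arguments $P_i$, $(\xi,N_1^+)$ and $(N_c^-,N_c^+)$, $1<c<s$. It vanishes if some $N_c^+=0$. For $a\ge2$, it is constant as $P_i$ varies within $B_a$.

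To *shift link $c$* means to replace $(N_c^-,N_c^+)$ by $(N_c^--1,N_c^++1)$. This replaces $\hat\theta_c$ by

$$\tilde\theta_c=\frac{N_c^-}{N_c^++1}\le\hat\theta_c.$$

For $h$ depending only on the counts of link $c$, Lemma 1 reads

$$G(B_c)\,\mathbb E[h]\le G(B_{c+1})\,\mathbb E\big[\tilde\theta_c\,h^{\text{shifted}}\big].$$

Put $\tilde q_a=\hat q_s\prod_{c=a}^{s-1}\tilde\theta_c$ for $a\le s$. Consider the following scenarios, in this order, omitting those of mass zero.

- For $k=1,\dots,n$: set $P_i=y_k$ and shift links $1,\dots,s-1$, where the point removed from $\xi$ is $y_k$. The mass is $\tilde q_2/(N_1^++1)$. These $n$ masses sum to $\tilde q_1$.
- For $a=2,\dots,s$: place $P_i$ in $B_a$ and shift links $a,\dots,s-1$. The mass is $\tilde q_a$.

Split $\mathbb E[\varphi\mid\mathcal C]$ according to the bin $B_a$ containing $P_i$. Apply Lemma 1 to the $a$-th term successively at links $a,\dots,s-1$. Summing over $a$ gives

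$$\mathbb E[\varphi\mid\mathcal C]\le\frac{G(B_s)}{\hat q_s}\,\mathbb E\Big[\sum_k\psi_k\varphi_k\,\Big|\,\mathcal C\Big].$$

From one scenario to the next, $P_i$ increases, and we either remove a larger point of $\xi$ or undo one shift. Neither change decreases (5), so (i) holds.

In scenario $k\le n$, we have $\widehat O(P_i)=k\tilde q_2/(N_1^++1)$. In the scenario for bin $a\ge2$, we have $\widehat O(P_i)\ge\tilde q_1+\dots+\tilde q_a$, because $\hat\theta_c\ge\tilde\theta_c$. So (ii) holds, and (7) again yields (6).

*Step 4: the links above $\tau$ and the weight budget.* We now remove the conditioning on $\mathcal C$. Let $W_i^\circ$ be $W_i$ with the term $j=i$ deleted from the sum in its denominator, so that $W_i=W_i^\circ$ on $\{P_i\le\tau\}$. The design of fold $l$ is fixed and its sets are disjoint. Hence $P_i,W_i^\circ,\hat\theta_s,\dots,\hat\theta_{L-1}$ are independent. By (6) and the last claim of Lemma 1, applied with $F_0$,

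$$\mathbb E[\varphi]\le\alpha\,\mathbb E[W_i^\circ]\,F_0(B_s)\prod_{c=s}^{L-1}\mathbb E[1/\hat\theta_c]\le\alpha\,\mathbb E[W_i^\circ]\,F_0(B_L).$$

Since $\max_jw_j\ge w_i$,

$$\mathbb E[W_i^\circ]\,F_0(B_L)=\mathbb E\big[W_i^\circ\mathbf 1_{\{P_i\in B_L\}}\big]\le\gamma_l\,\mathbb E\Bigg[\frac{w_i\mathbf 1_{\{P_i\in B_L\}}}{\sum_{j\in T}w_j\mathbf 1_{\{P_j\in B_L\}}}\Bigg].$$

Summing over its null targets, fold $l$ contributes at most $\alpha\gamma_l$ to the FDR. As $\sum_l\gamma_l=1$, the first claim follows. For the second, the same proof with $R$ replaced by $1$ gives $\mathbb E[V]\le\alpha$. □

### 7.3. Theorem 3: no valid procedure does better

*Proof.* By (3), $f(1\mid x)\Lambda(u)\le f(u\mid x)$. Hence $C=\int_0^1\Lambda$ is finite and $\pi_*(x):=Cf(1\mid x)\le1$. Write

$$f(u\mid x)=\pi_*(x)\frac{\Lambda(u)}C+\pi_*(x)\frac{\Lambda(u)}C\Big(\frac1{\mathrm{fdr}^*(u\mid x)}-1\Big).$$

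The last bracket is nonnegative and nonincreasing in $u$. Let $F_*$ have density $\Lambda/C$. The display shows that $(P_i,X_i)$ also follows a model of the form (2) with null distribution $F_*\circ F_0$ and null probability $\pi_*(x)$.

In this second model, hypothesis $i$ is null with posterior probability $\mathrm{fdr}^*(U_i\mid X_i)$. The procedure is valid there, and its output has the same law in both models. Therefore

$$\alpha\ge\mathbb E\Big[\frac1{R\vee1}\sum_{i\text{ rejected}}\mathrm{fdr}^*(U_i\mid X_i)\Big].$$

The first bound follows at once. On $\{R\ge\rho m\}$, the average inside the expectation is at least the average of the $\lceil\rho m\rceil$ smallest values $\mathrm{fdr}^*(U_i\mid X_i)$. The latter is bounded and converges almost surely to $\mathrm{Fdr}^*(\rho)$, by convergence of the empirical quantile function. This gives the second bound. □

### 7.4. Theorem 4: IHWcal attains the bound

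Fix increasing finite algebras $\mathcal A_m$ of Borel subsets of $\mathcal X$, with $|\mathcal A_m|\le m$ for $m\ge2$, whose union $\mathcal A$ contains a countable base of the topology.

A *plan* $D$ consists of cut points $t_1<\dots<t_{L-1}$, sets $C_1,\dots,C_{L-1}\in\mathcal A$, and a function $b:\mathcal X\to\{1,\dots,L-1\}$ with level sets in $\mathcal A$. It proposes to take the controls for link $c$ from $C_c$, and to reject below $t_{b(x)}$. For a probability measure $\mu$ on $[0,1]\times\mathcal X$ and a margin $\delta\ge0$, define

$$\theta_c=\frac{\mu(B_c\times C_c)+2\delta}{(\mu(B_{c+1}\times C_c)-\delta)_+},\qquad q_a=\prod_{c=a}^{L-1}\theta_c,\qquad O_a=q_1+\dots+q_a,$$

$$v(D;\mu,\delta)=\sum_{a<L}O_a\big[\mu(B_L\times\{b=a\})+2\delta\big],\qquad r(D;\mu,\delta)=\sum_{a<L}\big[\mu([0,t_a]\times\{b=a\})-\delta\big].$$

Let $\mu_0$ be the law of $(U_i,X_i)$.

**Lemma 2.** *If $\mathrm{Fdr}^*(\rho)<\alpha$, there is a plan $D_0$, with cut points in $(0,1)$ and all $\mathbb P^X(C_c)>0$, such that $r(D_0;\mu_0,0)>\rho$ and $v(D_0;\mu_0,0)<\alpha\,r(D_0;\mu_0,0)$.*

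*Proof.* For a threshold function $g:\mathcal X\to[0,1]$, put

$$r(g)=\mathbb P[U\le g(X)],\qquad v(g)=\mathbb E\big[\mathrm{fdr}^*(U\mid X)\mathbf 1_{\{U\le g(X)\}}\big]=\mathbb E\Big[f(1\mid X)\int_0^{g(X)}\Lambda\Big].$$

By continuity, choose $\rho'\in(\rho,1)$ with $\mathrm{Fdr}^*(\rho')<\alpha$. Let $z$ be the $\rho'$-quantile of $\mathrm{fdr}^*(U\mid X)$. Since $\mathrm{fdr}^*$ is nondecreasing in $u$, the sets $\{\mathrm{fdr}^*<z\}$ and $\{\mathrm{fdr}^*\le z\}$ are, up to null sets, the regions below two threshold functions. A convex combination $g$ of these has $r(g)=\rho'$ and $v(g)=\rho'\,\mathrm{Fdr}^*(\rho')$.

By bounded convergence, $r$ and $v$ are continuous under convergence of $g$ in $\mathbb P^X$-probability. So we may take $g$ to have finitely many rational values in $(0,1)$ and level sets in $\mathcal A$, while keeping $r(g)>\rho$ and $v(g)<\alpha r(g)$.

Choose rationals $0<\epsilon<\min g$ and $\max g<\lambda<1$. Take cut points from $t_1=\epsilon$ to $t_{L-1}=\lambda$ with equal spacing $h$, such that the values of $g$ are among them. Define $b$ by $t_{b(x)}=g(x)$. Every plan with these ingredients has $r(D;\mu_0,0)=r(g)$.

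We first bound $v(D;\mu_0,0)$ with $\theta_c$ replaced by $F(B_c\mid x_c)/F(B_{c+1}\mid x_c)$. Here $x_1=x_{L-1}=x_0$ is a fixed point of $\mathcal X$, and $x_c$ minimizes $\sigma(t_c\mid\cdot)$ for $1<c<L-1$. For these interior links, uniform continuity of $\sigma$ on $[\epsilon,\lambda]\times\mathcal X$ gives

$$\log\theta_c\le\sup_{u\in B_c}\int_u^{u+h}\sigma(s\mid x_c)\,ds\le\int_{t_c}^{t_{c+1}}\sigma_*+o(h)$$

uniformly in $c$ as $h\to0$. For the two end links, monotonicity of $f$ gives

$$\theta_{L-1}\le\frac{h\,f(\lambda-h\mid x_0)}{(1-\lambda)f(1\mid x_0)},\qquad\theta_1\le\frac{F(\epsilon\mid x_0)}{h\,f(t_2\mid x_0)}.$$

Put $\kappa=f(\lambda\mid x_0)/f(1\mid x_0)$. Multiplying these bounds, and using $\Lambda(t_2)\le f(t_2\mid x_0)/f(1\mid x_0)$ for $q_1$, we find

$$(1-\lambda)q_a\le(\kappa+o(1))\,h\Lambda(t_a)\quad(a\ge2),\qquad(1-\lambda)q_1\le(\kappa+o(1))\frac{F(\epsilon\mid x_0)}{f(1\mid x_0)}.$$

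Since $\Lambda$ is nonincreasing, $h\Lambda(t_a)\le\int_{B_a}\Lambda$. Hence

$$\limsup_{h\to0}v(D;\mu_0,0)\le\kappa\,\mathbb E\Bigg[\frac{1-F(\lambda\mid X)}{1-\lambda}\Big(\frac{F(\epsilon\mid x_0)}{f(1\mid x_0)}+\int_0^{g(X)}\Lambda\Big)\Bigg].$$

As $\lambda\uparrow1$, we have $\kappa\to1$, and the first fraction, which is at most one, tends to $f(1\mid X)$. Letting also $\epsilon\downarrow0$, the right side tends to $v(g)<\alpha r(g)$. Fix $\epsilon,\lambda,h$ for which the strict inequality holds.

Finally, $x\mapsto F(B\mid x)$ is continuous and positive for each bin $B$, by Assumption 2 and Scheffé's lemma. The strict inequality therefore persists when each $x_c$ is replaced by a small open neighbourhood $C_c\in\mathcal A$. These sets have positive probability because $\mathbb P^X$ has full support. □

*Proof of Theorem 4.* It suffices to define the procedure for large $m$. Take $K=1$, $n=\lfloor\sqrt m\rfloor$ and $\delta=m^{-1/8}$. Set aside a pilot of size $n$, and $\lfloor m^{1/4}\rfloor$ disjoint pools of size $n$. The remaining $m-o(m)$ hypotheses form $T$.

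Let $\hat\mu$ be the empirical law of the pilot. Consider the plans whose cut points are pilot p-values, whose sets lie in $\mathcal A_m$, and which have no more links than there are pools. Among these, the learner solves

$$\text{maximize }\ r(D;\hat\mu,\delta)\quad\text{subject to}\quad v(D;\hat\mu,\delta)\le\alpha\,r(D;\hat\mu,\delta),\tag{8}$$

breaking ties by a fixed rule based on ranks. It sets $\tau=t_{L-1}$ and $w_i=O_{b(X_i)}$, and lets $S_c$ consist of the members of pool $c$ whose covariate lies in $C_c$. If no plan is feasible, it sets all weights to zero. The procedure depends on the p-values only through their ranks, so we may assume $P_i=U_i$.

The Dvoretzky-Kiefer-Wolfowitz inequality [17] states that the empirical distribution function of $n$ i.i.d. variables deviates from the true one by more than $y$ in supremum norm with probability at most $2e^{-2ny^2}$. For $A\in\mathcal A_m$, apply it with $y=\delta/4$ to the variable that equals $U_i$ if $X_i\in A$ and $2$ otherwise. A union bound shows that the following event has probability tending to one: in the pilot, in every pool and in $T$, all sets $B\times A$ with $B$ an interval and $A\in\mathcal A_m$ have frequency within $\delta/2$ of $\mu_0(B\times A)$.

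Work on this event, and let $\hat r,\hat v$ be the values of $r,v$ at a solution of (8). The frequencies in the pools and in $T$ are within $\delta$ of those in the pilot, and $1/|T|\le1/n\le\delta$. Consequently:

- $\hat\theta_c\le\theta_c$ for all $c$, so $\widehat O(P_i)\le w_i$ for every target with $P_i\le t_{b(X_i)}$;
- the number $R'$ of these targets is at least $|T|\hat r$;
- the denominator of $W_i$ is at most $|T|\hat v$.

Each of these targets thus has $Q_i\le|T|\hat v\le\alpha|T|\hat r\le\alpha R'$. Hence $R\ge R'\ge|T|\hat r$.

It remains to bound $\hat r$. Move each cut point of the plan $D_0$ from Lemma 2 to the nearest pilot p-value. Since $U_i$ has a positive density, the new cut points converge in probability to the old ones. So the values of $r(\cdot\,;\hat\mu,\delta)$ and $v(\cdot\,;\hat\mu,\delta)$ at the moved plan converge in probability to $r(D_0;\mu_0,0)$ and $v(D_0;\mu_0,0)$. With probability tending to one, the moved plan is therefore feasible in (8), and

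$$R/m\ge r(D_0;\mu_0,0)-o_{\mathbb P}(1).$$

Since $r(D_0;\mu_0,0)>\rho$, the theorem follows. □
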